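\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title{The Exact Coherence of Random Euclidean\\ Distance Matrices in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the coherence of the Euclidean distance matrix of $N$ random points in $\R^d$ with i.i.d.\ coordinates, for all $d\le N-2$. For bounded coordinates, it equals the maximum over the points of an explicit quartic polynomial, up to an error of order $\sqrt{(\log N)/N}$ that does not depend on $d$. Kalogerias and Petropulu obtained a bound of order $d^2$ from order $d^3\log d$ points. We replace it by the best possible constant, which is bounded in $d$, and show that the limiting coherence has a transition when $d$ is of order $\log N$. The first-order formula remains valid for unbounded coordinates with a finite fourth moment, and no lower moment suffices.
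\end{abstract}

\section{Introduction}

Given nodes $p_1,\dots,p_N\in\R^d$, their Euclidean distance matrix (EDM) is the $N\times N$ matrix with entries
\begin{equation}
\Delta(i,j)\triangleq\|p_i-p_j\|^2 .
\end{equation}
In sensor network localization and in molecular conformation, only some of these entries can be measured. Since $\Delta$ has rank at most $d+2$, the others can be sought by low rank matrix completion. The number of measurements in the standard guarantees is governed by two coherence parameters, $\mu_0$ and $\mu_1$. This paper computes them for random nodes, with no restriction on the growth of $d\le N-2$.

\textit{Relation to the literature - } Nodes uniform in a cube were considered in \cite{MO,ER}. Kalogerias and Petropulu \cite[Theorem 2]{KP} treated i.i.d.\ coordinates with any bounded atomless law. For a fixed law, their theorem gives $\mu_0=O(d^2)$ and $\mu_1=O(d^{5/2})$ with probability $1-\gamma$, once $N$ is of order $d^3\log(d/\gamma)$. We show that the true orders are $1$ and $\sqrt d$, and we find the constants. Our estimate is two-sided and holds for each node. Apart from $N\ge d+2$, the number of nodes it needs for a given accuracy is independent of $d$. In this it also goes beyond what follows from the general theory of empirical Christoffel functions \cite{CDL,LP,VBP}, which is accurate only for $N\gg d$.

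Section II recalls the facts we need on matrix completion. Section III states and proves our results. Section IV compares them with earlier work and shows in what sense they are sharp.

\section{Low Rank Matrix Completion}

Let $M\in\R^{N\times N}$ have rank $r$ and compact singular value decomposition (SVD) $M=U\Sigma V^T$. If the entries of $M$ are observed on a set $\Omega$ of positions, Cand\`es and Recht \cite{CR} propose to recover it by minimizing the nuclear norm:
\begin{equation}\label{eq:nn}
\text{minimize }\|M'\|_*\quad\text{subject to }M'(i,j)=M(i,j),\ (i,j)\in\Omega .
\end{equation}

\begin{defn}[\cite{CR}]
The coherence parameters $\mu_0$ and $\mu_1$ of $M$ are the smallest numbers for which the following hold.

$\mathbf{A0}$\quad Every row of $U$ and of $V$ has squared norm at most $\mu_0r/N$.

$\mathbf{A1}$\quad Every entry of $UV^T$ has absolute value at most $\mu_1\sqrt r/N$.
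\end{defn}

The squared row norms of $U$ are called leverage scores. They are the diagonal entries of the projection onto the column space, so they lie in $[0,1]$ and sum to $r$. This and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:trivial}
1\le\mu_0\le N/r,\qquad \mu_1\le\sqrt r\,\mu_0 .
\end{equation}
The guarantee of \cite{CR} has recently been brought to the optimal order \cite{Yan,Har}.

\begin{thm}[{\cite[Theorem 1]{Yan}}]\label{thm:mc}
There is an absolute constant $C_0$ with the following property. Let $N\ge2$, and let $\Omega$ be a uniformly random set of $m\ge\min\{C_0\mu_0rN\log(2N),N^2\}$ positions. Then $M$ is the unique solution of \eqref{eq:nn} with probability at least $1-N^{-3}$.
\end{thm}

\section{The Coherence of Random EDMs}

Let the coordinates $x_{ij}$ of the nodes $p_i=(x_{i1},\dots,x_{id})$ be i.i.d., with an atomless law $P$ whose moments $m_1,\dots,m_4$ are finite. Translating or rescaling the nodes does not change the singular vectors of $\Delta$, so we take $m_1=0$ and $m_2=1$. The orthonormal polynomials of $P$ of degree at most two are then $1$, $x$ and
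\[
q(x)\triangleq\frac{x^2-m_3x-1}{\tau},\qquad \tau\triangleq\sqrt{m_4-m_3^2-1}>0 .
\]
From now on $r\triangleq d+2\le N$. For $p=(x_1,\dots,x_d)$, define
\begin{equation}\label{eq:K}
z(p)\triangleq\Big(1,\ p,\ \frac1{\sqrt d}\sum_{j}q(x_j)\Big)\in\R^r,\qquad
K(p)\triangleq\|z(p)\|^2=1+\|p\|^2+\frac1d\Big(\sum_j q(x_j)\Big)^2 .
\end{equation}
We write $z_i=z(p_i)$ and $K_i=K(p_i)$. The leverage scores of $\Delta$ are denoted by $h_i$, and its coherence parameters by $\mu_0,\mu_1$. We will see that, almost surely, $\Delta$ has rank $r$, so that $\mu_0=(N/r)\max_ih_i$.

\begin{thm}\label{thm:main}
Let $P$ have bounded support, and set
\[
B\triangleq\max_{x\in\supp P}\big(x^2+q(x)^2\big).
\]
There are constants $C,C'$, depending only on $B$, such that the following holds for all $d\ge1$, $N\ge d+2$ and $\gamma\in(0,1)$. If $N\ge C\log(N/\gamma)$, then with probability at least $1-\gamma$,
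\begin{gather}
\max_{i\le N}\Big|\frac Nr\,h_i-\frac{K_i}{r}\Big|\le C\sqrt{\frac{\log(N/\gamma)}{N}},\label{eq:law}\\
\sqrt r\,\mu_0-\frac{32B^2}{\sqrt r}\le\mu_1\le\sqrt r\,\mu_0 .\label{eq:mu1}
\end{gather}
In particular, if $t\in(0,1)$ and
\begin{equation}\label{eq:N}
N\ge\frac{C'}{(1-t)^2}\log\frac{2}{\gamma(1-t)},
\end{equation}
then with probability at least $1-\gamma$,
\begin{equation}\label{eq:bounds}
\mu_0\le\frac{1+Bd}{t(d+2)}\qquad\text{and}\qquad\mu_1\le\frac{1+Bd}{t\sqrt{d+2}} .
\end{equation}
\end{thm}

The proof uses three known results on sub-Gaussian vectors. A random vector $z$ is called isotropic if $\E zz^T=I$; it need not be centered. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

\begin{lem}\label{lem:tools}
Let $u\ge1$. The constants $c,C>0$ below depend only on the sub-Gaussian norms involved.

(a) \textup{(Hanson--Wright inequality \cite{RV13})} If $\xi$ has independent, centered, sub-Gaussian entries of variance one and $A$ is a fixed matrix, then $|\xi^TA\xi-\tr A|\le C(\|A\|_F\sqrt u+\|A\|u)$ with probability at least $1-2e^{-u}$.

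(b) \textup{(\cite[Theorem 5.39, Remark 5.40]{V12})} If $F\in\R^{k\times s}$ has independent, isotropic, sub-Gaussian rows, then $\|k^{-1}F^TF-I\|\le\max\{\delta,\delta^2\}$ with probability at least $1-2e^{-u}$, where $\delta=C\sqrt{(s+u)/k}$.

(c) \textup{(\cite[Theorem 1.1]{RV09})} If $F\in\R^{k\times s}$, $k\ge s$, has i.i.d.\ centered sub-Gaussian entries of variance one, then for all $\delta>0$,
\[
\Prob\big\{\smin(F)\le\delta(\sqrt k-\sqrt{s-1})\big\}\le(C\delta)^{k-s+1}+e^{-ck}.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The proof occupies Subsections A--D. In it, $c$, $C$ and the constants in $O(\cdot)$ depend only on $B$, and may change from line to line.

\subsection{The Singular Vectors of $\Delta$}

Let $Z\in\R^{N\times r}$ have rows $z_i^T$, and let $S\triangleq Z^TZ$. With $b=(d,m_3,\dots,m_3,\tau\sqrt d)$ we have $\|p\|^2=b^Tz(p)$. Therefore
\begin{equation}\label{eq:J}
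\Delta=ZJZ^T,\qquad J\triangleq e_1b^T+be_1^T-2\,\mathrm{diag}(0,I_d,0).
\end{equation}
Solving $Jv=0$ from the last row upwards gives $v=0$, so $J$ is invertible. The components of $z(\cdot)$ are linearly independent polynomials, so each $r\times r$ minor of $Z$ is a nonzero polynomial in the $x_{ij}$. As $P$ is atomless, these minors are almost surely nonzero. Hence $\Delta$ has rank $r$, the projection onto its column and row space is $H=ZS^{-1}Z^T$, and
\begin{equation}\label{eq:h}
h_i=z_i^TS^{-1}z_i .
\end{equation}

We now prove \eqref{eq:mu1}, whose upper bound is in \eqref{eq:trivial}. If $v$ is orthogonal to the all-ones vector $\mathbf 1$, then $v^T\Delta v=-2\|\sum_iv_ip_i\|^2\le0$. Since also $\tr\Delta=0$, we recover the classical fact that $\Delta$ has exactly one positive eigenvalue $\lambda$. If $f$ is a corresponding unit eigenvector, then
\[
UV^T=\sign(\Delta)=2ff^T-H,
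\]
where $\sign$ acts on the eigenvalues. The entries of $\Delta$ lie in $[0,4Bd]$. Thus $N^{-1}\mathbf 1^T\Delta\mathbf 1$, which has mean $2(N-1)d$, changes by at most $8Bd$ when one node is moved. By the bounded differences inequality, $\lambda\ge N^{-1}\mathbf 1^T\Delta\mathbf 1\ge Nd$ with probability at least $1-e^{-cN}$. On that event $|f_i|=|(\Delta f)_i|/\lambda\le4B/\sqrt N$, so $|(UV^T)_{ii}|\ge h_i-32B^2/N$. Maximizing over $i$ gives \eqref{eq:mu1}.

Next we record the properties of a row $z=z(p)$ of $Z$. It is isotropic, because $1,x,q$ are orthonormal and the coordinates are independent. By Cauchy--Schwarz,
\begin{equation}\label{eq:Kmax}
K(p)\le1+\sum_j\big(x_j^2+q(x_j)^2\big)\le1+Bd ,
\end{equation}
with equality when every $x_j$ equals the same maximizer of $x^2+q^2$. Note that $B\ge\E(x^2+q^2)=2$. For a unit vector $v=(v_0,v_1,\dots,v_d,v_*)$, the variable $v^Tz-v_0$ is a sum of independent centered terms bounded by $\sqrt{B(v_j^2+v_*^2/d)}$. By Hoeffding's inequality, $z$ is sub-Gaussian with norm at most $C$.

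Although the entries of $z$ are dependent, every fixed symmetric $A$ satisfies
\begin{equation}\label{eq:hw}
|z^TAz-\tr A|\le C\big(\|A\|_F\sqrt u+\|A\|u\big)\quad\text{with probability at least }1-Ce^{-u},\qquad u\ge1 .
\end{equation}
Indeed, reorder the entries as $z=(p,y)$ with $y\in\R^2$, so that
\begin{equation}\label{eq:blocks}
z^TAz=p^TA_{11}p+2y^TA_{21}p+y^TA_{22}y .
\end{equation}
Lemma \ref{lem:tools}(a) applies to the first term. For the others, sub-Gaussianity gives $\|y\|\le C\sqrt u$ and $\|A_{21}p\|\le C\|A\|\sqrt u$ with the stated probability, while $|\tr A_{22}|\le2\|A\|$.

\subsection{Bounding $\smin(Z)$}

Lemma \ref{lem:tools}(b) gives no lower bound on $\smin(Z)$ when $Z$ is nearly square. Lemma \ref{lem:tools}(c) does not apply, since one column of $Z$ is a function of the others. We therefore use some of the rows to control all but two directions, and the remaining rows to control those two.

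\begin{lem}\label{lem:smin}
Let $n\triangleq N-r$. Then $\smin(Z)\ge cn/\sqrt N$ with probability at least $1-CNe^{-cn}$.
\end{lem}

\begin{proof}
We may assume that $n$ exceeds a large constant. Reorder the columns as $Z=[X\ Y]$, where $X=(x_{ij})$ and $Y$ has two columns. Split the rows into blocks $Z_0=[X_0\ Y_0]$ and $Z_1=[X_1\ Y_1]$, where $Z_1$ has $k=\lfloor n/2\rfloor$ rows. Let $G=X_0^TX_0$, and define the plane
\[
W=\{(-G^{-1}X_0^TY_0\beta,\ \beta):\beta\in\R^2\}.
\]
It depends only on $Z_0$. For $w\in W$, the vector $Z_0w$ is orthogonal to the columns of $X_0$. Every $v\in\R^r$ can be written as $v=w+(a,0)$ with $w\in W$ and $a\in\R^d$, and then
\[
\|G^{1/2}a\|=\|X_0a\|\le\|Z_0v\|\le\|Zv\|,\qquad
\|Z_1w\|\le\|Z_1v\|+\|X_1a\|\le\big(1+\|X_1G^{-1/2}\|\big)\|Zv\| .
\]
Since $\|v\|\le\|a\|+\|w\|$, we obtain the deterministic inequality
\begin{equation}\label{eq:split}
\frac1{\smin(Z)}\le\|G^{-1/2}\|+\frac{1+\|X_1G^{-1/2}\|}{\smin(Z_1|_W)} .
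\end{equation}
Each of the following four estimates fails with probability at most $CNe^{-cn}$.

First, $\sqrt{N-k}-\sqrt{d-1}\ge n/(4\sqrt N)$, so Lemma \ref{lem:tools}(c), with $\delta$ a small constant, gives $\|G^{-1}\|\le CN/n^2$.

Second, $(G^{-1})_{jj}=1/(\xi^TQ\xi)$, where $\xi$ is the $j$-th column of $X_0$ and $Q$ projects onto the orthogonal complement of the other columns. The projection $Q$ is independent of $\xi$ and has rank at least $n/2$. Lemma \ref{lem:tools}(a) with $u=cn$ gives $\xi^TQ\xi\ge n/4$ for every $j$, so $\tr G^{-1}\le4N/n$.

Third, condition on a block $Z_0$ satisfying these two estimates. For a unit vector $\omega\in\R^k$, the entries of $X_1^T\omega$ are independent, centered and sub-Gaussian, with variance one. Lemma \ref{lem:tools}(a) and the bound $\|G^{-1}\|_F^2\le\|G^{-1}\|\tr G^{-1}$ give
\[
\|G^{-1/2}X_1^T\omega\|^2\le C\big(\tr G^{-1}+k\|G^{-1}\|\big)\le CN/n
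\]
with probability at least $1-2e^{-3k}$. A union bound over a $\frac12$-net of the unit sphere, of size at most $5^k$, yields $\|X_1G^{-1/2}\|\le C\sqrt{N/n}$.

Fourth, given $Z_0$, the matrix of $Z_1|_W$ in an orthonormal basis of $W$ is $k\times2$, with independent isotropic sub-Gaussian rows. Lemma \ref{lem:tools}(b) gives $\smin(Z_1|_W)\ge\sqrt k/2$.

Substituting into \eqref{eq:split} gives $1/\smin(Z)\le C\sqrt N/n$.
\end{proof}

\subsection{Estimating the Leverage Scores}

Let $C_1\ge2$ be a large constant, and then let $c_0\le 1/2$ be a small one. Fix $1\le u\le c_0N$ and put $\epsilon=\sqrt{u/N}$. We claim that, outside an event of probability $CN^2e^{-u}$,
\begin{equation}\label{eq:claim}
|Nh_i-K_i|\le C\epsilon r\qquad\text{for all }i .
\end{equation}
All estimates in this subsection hold for all $i$ simultaneously, outside such an event.

When $n\ge1$, the matrix $S_i\triangleq S-z_iz_i^T$ is almost surely invertible, and it is independent of $z_i$. Put $\ell_i=z_i^TS_i^{-1}z_i$, $T_i=\tr S_i^{-1}$, $T=\tr S^{-1}$ and $g(x)=x/(1+x)$. The Sherman--Morrison formula gives
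\begin{equation}\label{eq:sm}
h_i=g(\ell_i),\qquad 0\le T_i-T=\frac{\|S_i^{-1}z_i\|^2}{1+\ell_i}\le\min\big\{\|S_i^{-1}\|,\ \|S_i^{-1}\|^2K_i\big\}.
\end{equation}
Also, \eqref{eq:hw} with $A=I$ gives
\begin{equation}\label{eq:Kconc}
|K_i-r|\le C\sqrt{ru}\qquad\text{if }r\ge u .
\end{equation}

\subsubsection{The case $r\le u$}
Lemma \ref{lem:tools}(b) gives $\|S/N-I\|\le C\epsilon\le1/2$. By \eqref{eq:h} and \eqref{eq:Kmax}, $|Nh_i-K_i|\le C\epsilon K_i\le C\epsilon r$.

\subsubsection{The case $u<r\le N/2$}
Apply Lemma \ref{lem:smin} and Lemma \ref{lem:tools}(b) to $Z$ without its $i$-th row. They give $\|S_i^{-1}\|\le C/N$ and $\|S_i-NI\|\le C\sqrt{Nr}$. Hence
\[
A_i\triangleq S_i^{-1}-N^{-1}I=N^{-1}S_i^{-1}(NI-S_i)
\]
has norm at most $C\sqrt r\,N^{-3/2}$. By \eqref{eq:hw}, applied conditionally on $S_i$,
\[
|z_i^TA_iz_i-\tr A_i|\le C\|A_i\|\sqrt{ru}\le C\epsilon r/N .
\]
By \eqref{eq:sm}, $T_i-T\le Cr/N^2\le C\epsilon r/N$. Therefore
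\[
\ell_i-T=\frac{K_i-r}{N}+O\Big(\frac{\epsilon r}{N}\Big),
\]
and this is $O(\epsilon)$ by \eqref{eq:Kconc}. Both $\ell_i$ and $T$ lie in $[0,Cr/N]$, where $g'=1+O(r/N)$. It follows that
\begin{equation}\label{eq:almost}
h_i=g(T)+\frac{K_i-r}{N}+O\Big(\frac{\epsilon r}{N}\Big).
\end{equation}
To find $g(T)$, average over $i$. The $h_i$ have average exactly $r/N$. By Hoeffding's inequality and \eqref{eq:Kmax}, the $K_i$ have average $r+O(\epsilon r)$. Thus $g(T)=r/N+O(\epsilon r/N)$, and \eqref{eq:almost} becomes \eqref{eq:claim}.

\subsubsection{The case $r>N/2$ and $n\ge C_1u$}
Lemma \ref{lem:smin} now gives $\|S_i^{-1}\|\le\kappa\triangleq CN/n^2$. Since $\|S_i^{-1}\|_F^2\le\kappa T_i$, inequality \eqref{eq:hw} gives $|\ell_i-T_i|\le C(\sqrt{\kappa uT_i}+\kappa u)$. Considering $T_i\ge\kappa u$ and $T_i<\kappa u$ separately, we get $|\sqrt{\ell_i}-\sqrt{T_i}|\le C\sqrt{\kappa u}$. Moreover, $|\sqrt{T_i}-\sqrt T|\le\sqrt\kappa$ by \eqref{eq:sm}. So all the numbers $\sqrt{\ell_i}$ lie within $C\sqrt{\kappa u}$ of each other.

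The $g(\ell_i)$ have average $r/N=g(r/n)$, so $\min_i\ell_i\le r/n\le\max_i\ell_i$. Consequently,
\[
\big|\sqrt{\ell_i}-\sqrt{r/n}\big|\le C\sqrt{\kappa u}\le C\sqrt{r/n}\,\sqrt{u/n}.
\]
For large $C_1$, this means that $\ell_i=(1+\eta_i)r/n$ with $|\eta_i|\le C\sqrt{u/n}\le1/2$. Then $1-h_i=n/(N+r\eta_i)$, and
\begin{equation}\label{eq:square}
|h_i-r/N|\le C\sqrt{nu}/N\le C\epsilon .
\end{equation}
Together with \eqref{eq:Kconc} and $r>N/2$, this proves \eqref{eq:claim}.

\subsubsection{The case $r>N/2$ and $n<C_1u$}
Add independent nodes until there are $N'=r+\lceil C_1u\rceil$ of them. For small $c_0$ we have $N'<2r$, so the previous case applies to the enlarged configuration. By \eqref{eq:square}, its leverage scores satisfy $h_i'\ge1-Cu/N$. By \eqref{eq:h}, adding nodes can only decrease a leverage score. Thus $h_i$ and $r/N$ both lie in $[1-Cu/N,1]$, and \eqref{eq:claim} follows from \eqref{eq:Kconc}.

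\subsection{Completing the Proof}

Take $u=C\log(N/\gamma)$, with $C$ so large that the exceptional events of Subsections A and C have total probability at most $\gamma$. The hypothesis on $N$ ensures that $u\le c_0N$. This proves \eqref{eq:law} and \eqref{eq:mu1}.

If \eqref{eq:N} holds with $C'$ large, then that hypothesis is satisfied and the right side of \eqref{eq:law} is at most $1-t$. By \eqref{eq:Kmax}, and because $1+Bd\ge r$,
\[
\mu_0\le\frac{1+Bd}{r}+1-t\le(2-t)\frac{1+Bd}{r}\le\frac{1+Bd}{tr}.
\]
The bound on $\mu_1$ follows from \eqref{eq:trivial}.
\end{proof}

\subsection{The Limiting Coherence}

Theorem \ref{thm:main} reduces $\mu_0$ to a maximum of i.i.d.\ variables, which can be evaluated. For $x\sim P$, let $\zeta=(x^2,q(x))\in\R^2$, and let
\[
\Lambda^*(\xi)\triangleq\sup_{a\in\R^2}\big(a^T\xi-\log\E e^{a^T\zeta}\big)
\]
be its Cram\'er rate function. Define
\[
F(s,w)\triangleq s+w^2,\qquad \Phi(\alpha)\triangleq\max\{F(\xi):\Lambda^*(\xi)\le\alpha\},\quad\alpha\ge0 .
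\]
In the remaining results, $P$ is fixed, $N\to\infty$, and $d=d(N)$ is any sequence with $1\le d\le N-2$. Limits of random variables are in probability.

\begin{thm}\label{thm:limit}
Let $P$ have bounded support.

(i) The function $\Phi$ is continuous and nondecreasing, $\Phi(0)=1$, $1<\Phi(\alpha)<B$ for $\alpha>0$, and $\Phi(\alpha)\to B$ as $\alpha\to\infty$. Moreover,
\[
\mu_0-\frac{1+d\,\Phi\big(\frac{\log N}{d}\big)}{d+2}\longrightarrow0 .
\]

(ii) If $d/\log N\to\infty$ and $d/N\to0$, then
\[
\mu_0=1+(1+o_{\Prob}(1))\sqrt{2(m_4-1)(\log N)/d}.
\]

(iii) If $d\to\infty$, then $\mu_1-\sqrt r\,\mu_0\to0$. If $d$ is fixed, then, with $J$ as in \eqref{eq:J},
\[
\mu_1\longrightarrow\frac1{\sqrt r}\max_{p,p'\in(\supp P)^d}\big|z(p)^T\sign(J)\,z(p')\big| .
\]
\end{thm}

\begin{proof}
(i) The function $\Lambda^*$ is convex, has compact sublevel sets, and vanishes only at $\E\zeta=(1,0)$. Thus $\Phi$ is nondecreasing and right continuous, and $\Phi(0)=1$. Left continuity follows from
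\begin{equation}\label{eq:convex}
\Lambda^*\big((1-\beta)\E\zeta+\beta\xi\big)\le\beta\Lambda^*(\xi),\qquad0<\beta<1 .
\end{equation}
If $P(O)>0$, Jensen's inequality shows that $\xi_O=\E[\zeta\mid x\in O]$ satisfies $\Lambda^*(\xi_O)\le-\log P(O)$. The choice $O=\{x^2>1\}$, together with \eqref{eq:convex}, gives $\Phi(\alpha)>1$ for $\alpha>0$. Small neighborhoods $O$ of a maximizer of $x^2+q^2$ give $\lim_{\alpha\to\infty}\Phi(\alpha)\ge B$.

Now suppose that $F(s_0,w_0)\ge B$. The affine function $L(s,w)=s+2w_0w-w_0^2$ satisfies $L(s_0,w_0)\ge B$. Since $P$ is atomless, $L(\zeta)\le F(\zeta)<B$ almost surely. Hence $\Lambda^*(s_0,w_0)\ge-\log\E e^{\beta(L(\zeta)-B)}\to\infty$ as $\beta\to\infty$. This shows that $\Phi(\alpha)<B$.

By \eqref{eq:K}, $K_i=1+dF(\bar\zeta_i)$, where the $\bar\zeta_i$ are independent averages of $d$ copies of $\zeta$. Passing to subsequences, we may assume that $(\log N)/d\to\alpha\in[0,\infty]$. By \eqref{eq:law} with $\gamma=1/N$, it suffices to show that $\max_iF(\bar\zeta_i)\to\Phi(\alpha)$, where $\Phi(\infty)=B$.

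Suppose that $\alpha=\infty$. For each neighborhood $O$ of a maximizer we have $NP(O)^d\to\infty$, so with probability tending to one some node has all its coordinates in $O$. With \eqref{eq:Kmax}, this gives the limit $B$.

Suppose that $\alpha<\infty$. Then $d\to\infty$, and Cram\'er's theorem \cite[Theorem 2.2.30]{DZ} applies to $\bar\zeta_i$. Fix $\delta>0$. On the closed set $\{F\ge\Phi(\alpha)+\delta\}$ the infimum of $\Lambda^*$ exceeds $\alpha$, so $\bar\zeta_i$ lies in this set with probability $o(1/N)$. If $\alpha>0$, then by \eqref{eq:convex} the infimum on the open set $\{F>\Phi(\alpha)-\delta\}$ is less than $\alpha$, so $N$ times the probability of this set tends to infinity. If $\alpha=0$, the same holds by the law of large numbers. The claim follows from the independence of the nodes.

(ii) By sub-Gaussianity, $K_i-r=\sum_j(x_{ij}^2-1)+O_{\Prob}(\log N)$, uniformly in $i$. If $d/\log N\to\infty$, the moderate deviation principle \cite[Theorem 3.7.1]{DZ} shows that, for fixed $\beta>0$, the sum exceeds $\beta\sqrt{2(m_4-1)d\log N}$ with probability $N^{-\beta^2+o(1)}$. Hence
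\begin{equation}\label{eq:mdp}
\max_iK_i/r-1=(1+o_{\Prob}(1))\sqrt{2(m_4-1)(\log N)/d}.
\end{equation}
When $d/N\to0$, the error in \eqref{eq:law} is of smaller order.

(iii) The first statement follows from \eqref{eq:mu1}. For the second, let $\hat S=S/N$. Since $ZS^{-1/2}$ has orthonormal columns, \eqref{eq:J} gives
\[
N\sign(\Delta)_{ij}=z_i^T\hat S^{-1/2}\sign\big(\hat S^{1/2}J\hat S^{1/2}\big)\hat S^{-1/2}z_j .
\]
Now $\hat S\to I$, the map $\sign$ is continuous at the invertible matrix $J$, and the nodes become dense in $(\supp P)^d$.
\end{proof}

\subsection{Unbounded Coordinates}

The polynomial $K$ is defined as soon as $m_4<\infty$. It gives the coherence to first order under this assumption alone.

\begin{thm}\label{thm:heavy}
Let $P$ be atomless with $m_4<\infty$. Then
\[
\frac{r\mu_0}{\max_iK_i}\longrightarrow1 .
\]
In particular, $\mu_0\to1$ if $\liminf d/N>0$. For every sequence $d$, with probability tending to one, the ratio of $\mu_0$ to $1+d^{-2}\max_i\|p_i\|^4$ lies between two positive constants that depend only on $P$.
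\end{thm}

\begin{proof}
The relations \eqref{eq:h}, \eqref{eq:split} and \eqref{eq:sm} did not use boundedness. Constants may now depend on $P$.

Let $\psi\in L^2(P)$ be centered. The squares of the sums $\sum_ja_j\psi(x_j)$, over all $d$ and all $\|a\|\le1$, are uniformly integrable. To see this, split $\psi$ into a bounded centered part, whose sums are bounded in $L^4$, and a centered part that is arbitrarily small in $L^2$. Taking $\psi=x$ and $\psi=q$ shows that the variables $(v^Tz)^2$, over all $d$ and all unit $v$, are uniformly integrable. In particular, they satisfy the weak law of large numbers uniformly. Also, for fixed $\delta>0$, each such sum exceeds $\delta\sqrt N$ in absolute value with probability $o(1/N)$, uniformly in its coefficients.

We deduce that, uniformly over symmetric $A$ with $\|A\|\le1$,
\begin{equation}\label{eq:weakhw}
\Prob\{|z^TAz-\tr A|>\delta N\}=o(1/N).
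\end{equation}
The tail bound just stated controls $y$ and $A_{21}p$ in \eqref{eq:blocks}. With $\psi=x^2-1$, it also controls $\sum_j(A_{11})_{jj}(x_j^2-1)$, whose coefficient vector has norm at most $\sqrt N$. Let $A'$ be the off-diagonal part of $A_{11}$, and let $p'$ be an independent copy of $p$. Decoupling \cite[Theorem 6.1.1]{V18} and two uses of the inequality $\E(a^Tp)^4\le C\|a\|^4$ give
\[
\E(p^TA'p)^4\le4^4\,\E(p^TA'p')^4\le C\,\E\|A'p'\|^4\le C\|A'\|_F^4\le CN^2 .
\]
Markov's inequality completes the proof of \eqref{eq:weakhw}. Taking $A=I$ gives
\begin{equation}\label{eq:Kweak}
\max_i|K_i-r|=o_{\Prob}(N).
\end{equation}
Passing to subsequences, assume that $r/N\to\rho\in[0,1]$. If $\rho>0$, then by \eqref{eq:Kweak} we must show that $\mu_0\to1$. For $\rho=1$ this follows from \eqref{eq:trivial}.

\emph{The case $0<\rho<1$.} Here constants may also depend on $\rho$. Consider a $k\times s$ matrix with i.i.d.\ entries of law $P$, where $s/k\to\beta\in(0,1)$. By the Bai--Yin theorem \cite{BY}, its extreme singular values are $(1\pm\sqrt\beta+o_{\Prob}(1))\sqrt k$. Thus in \eqref{eq:split}, with probability tending to one, $\|G^{-1/2}\|\le C/\sqrt N$ and $\|X_1\|\le\|X\|\le C\sqrt N$. The uniform weak law, applied conditionally on $Z_0$, gives $\smin(Z_1|_W)\ge c\sqrt N$. Hence $\smin(Z)\ge c\sqrt N$ with probability tending to one.

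Partition the nodes into a fixed number of nearly equal groups, each of size less than $(1-\rho)N/2$. Applying the last bound to the complement of each group shows that $\max_i\|S_i^{-1}\|\le C/N$ with probability tending to one. Then \eqref{eq:weakhw}, applied conditionally on $S_i$, and \eqref{eq:sm} give $\max_i|\ell_i-T|\to0$. So the $h_i$ all lie within $o_{\Prob}(1)$ of their average $r/N$, and $\mu_0\to1$.

\emph{The case $\rho=0$.} Let $\phi(x)=\min\{x^2,R^2\}$, which is $2R$-Lipschitz. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} give
\[
\E\sup_{\|v\|=1}\Big|\frac1N\sum_i\phi(v^Tz_i)-\E\phi(v^Tz)\Big|\le8R\sqrt{r/N}\longrightarrow0 .
\]
By uniform integrability, $\E\phi(v^Tz)\to1$ uniformly as $R\to\infty$. Hence $\lambda_{\min}(S)\ge(1-o_{\Prob}(1))N$, and \eqref{eq:h} gives $r\mu_0\le(1+o_{\Prob}(1))\max_iK_i$.

For the lower bound, put $v_i=z_i/\|z_i\|$ and $D_i=\sum_{j\ne i}(v_i^Tz_j)^2$. By Cauchy--Schwarz,
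\begin{equation}\label{eq:lower}
h_i\ge\frac{K_i}{v_i^TSv_i}=\frac{K_i}{K_i+D_i}.
\end{equation}
As $K$ is a nonconstant polynomial, $K_1$ has a continuous distribution function $\Psi$, and the index $i^*$ maximizing $K_i$ is almost surely unique. Given $z_1$, the event $\{i^*=1\}$ has probability $\Psi(K_1)^{N-1}$. By the uniform weak law, the event $\{D_1>(1+\delta)N\}$ has conditional probability at most some deterministic $\beta_N\to0$. The probability of an intersection is at most the geometric mean of the two probabilities, and $\Psi(K_1)$ is uniform on $[0,1]$. Therefore
\[
\Prob\{D_{i^*}>(1+\delta)N\}\le N\sqrt{\beta_N}\;\E\,\Psi(K_1)^{(N-1)/2}\le2\sqrt{\beta_N}\longrightarrow0 .
\]
Since $K_{i^*}=o_{\Prob}(N)$ by \eqref{eq:Kweak}, inequality \eqref{eq:lower} gives $r\mu_0\ge(1-o_{\Prob}(1))K_{i^*}$.

For the last assertion, write $K=1+d(s+w^2)$, where $s=\|p\|^2/d$, $w=(s-m_3\bar x-1)/\tau$, and $\bar x$ is the average of the coordinates of $p$. Since $|\bar x|\le\sqrt s$, the quantities $1+K/r$ and $1+s^2$ agree up to constant factors. So do $\mu_0$ and $1+\mu_0$.
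\end{proof}

For Gaussian nodes, $\max_i\|p_i\|^2$ is of order $d+\log N$, so $\mu_0$ is of order $1+((\log N)/d)^2$. For nodes uniform in a cube, the constants are as follows.

\begin{cor}\label{cor:unif}
Let the coordinates be drawn from $\mathcal U[-1,1]$. Under \eqref{eq:N}, with an absolute constant $C'$, we have with probability at least $1-\gamma$
\[
\mu_0\le\frac{8d+1}{t(d+2)},\qquad\mu_1\le\frac{8d+1}{t\sqrt{d+2}} .
\]
As $N\to\infty$, the parameter $\mu_0$ tends to $(8d+1)/(d+2)$ if $d$ is fixed, to $8$ if $1\ll d\ll\log N$, to $\Phi(\alpha)\in(1,8)$ if $(\log N)/d\to\alpha\in(0,\infty)$, and to $1$ if $d\gg\log N$.
\end{cor}

\begin{proof}
The normalized coordinate is $x=\sqrt3\,\xi$ with $\xi\in[-1,1]$, and $x^2+q(x)^2=3\xi^2+\frac54(3\xi^2-1)^2$. This is convex in $\xi^2$, with values $5/4$ and $8$ at $\xi^2=0$ and $\xi^2=1$. Thus $B=8$, and Theorems \ref{thm:main} and \ref{thm:limit} apply.
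\end{proof}

\section{Discussion of Related Results}

Theorem 2 of \cite{KP} is the bound \eqref{eq:bounds} with $1+Bd$ replaced by
\[
\theta=\frac{1+da^2+d^2a^4}{\lambda_{\min}(R_d)},
\]
under the condition $N\ge2\theta(1-t)^{-2}\log(r/\gamma)$. Here $a$ bounds the coordinates, and $R_d$ is the second moment matrix of $\chi(p)=(1,p,\|p\|^2)$. Our reduction to the column space of $Z$ follows that paper. Since $K=\chi^TR_d^{-1}\chi$, we always have $1+Bd\le\theta$. Testing $R_d$ on the vector $(-d,0,\dots,0,1)$ gives $\lambda_{\min}(R_d)\le(m_4-1)/d$, so $\theta\ge d^3/(m_4-1)$ for every law. For the cube with $d=2,3,10$, the values of $\theta/(d+2)$ in \cite[Corollary 1]{KP} are about $14.8$, $20.9$ and $134.6$. The true limits are $4.25$, $5$ and $6.75$. Inserted in Theorem \ref{thm:mc}, the earlier bound asks for order $d^3N\log N$ observed entries, whereas \eqref{eq:bounds} asks for order $dN\log N$.

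The polynomial $K$ is the reciprocal of the Christoffel function of the span of $\chi$, and $Nh_i$ is its empirical version. Comparing the two through an orthonormal basis and matrix concentration is a known method \cite{CDL,VBP}; see also \cite{LP}. Together with \eqref{eq:Kmax}, the matrix Chernoff argument of \cite{KP} already gives \eqref{eq:bounds} when $N\ge2(1+Bd)(1-t)^{-2}\log(r/\gamma)$. This explicit condition is never worse than the one in \cite{KP}, and it remains useful for small $d$, as we have not computed $C'$. However, that method passes through $\|S/N-I\|$, for which even Lemma \ref{lem:tools}(b) gives only order $\sqrt{d/N}$. The main new point in Theorem \ref{thm:main} is that $d$ is absent from the error, up to and including the square case. The leave-one-out identities \eqref{eq:sm} are standard in random matrix theory, and the truncation in the case $\rho=0$ is in the spirit of \cite{KM}. Leverage scores of random designs of growing dimension are studied, for regression, in \cite{AY,LD}.

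Our results are sharp in three respects. First, by Theorem \ref{thm:limit}(i), the number $1+Bd$ in the bound on $\mu_0$ cannot be lowered for any $P$ or $d$. By \eqref{eq:mu1}, the corresponding bound on $\mu_1$ is then sharp up to an additive $32B^2/\sqrt r$.

Second, the rate $\sqrt{(\log N)/N}$ in \eqref{eq:law} cannot be improved uniformly in $d$. For $d=N-2$ every $h_i$ equals $1$, and \eqref{eq:mdp} shows that the error has this order.

Third, no moment of order below four suffices in Theorem \ref{thm:heavy}. Let $P$ be atomless and centered, with variance one and $s^4\,\Prob\{|x|>s\}\to\infty$ as $s\to\infty$. Let $d/N\to\rho\in(0,1)$. Using $\chi$ in place of $z$, we see that $\Delta$ still has rank $r$ and that its column space contains the columns of $X$. Hence $h_i\ge x_{ij}^2/\sum_kx_{kj}^2$. Fix $R>2$. In a given column $j$, the $N$ events $\{x_{ij}^2>RN,\ \sum_{k\ne i}x_{kj}^2\le2N\}$ are disjoint. By Markov's inequality, their union has probability at least $\frac N2\Prob\{x^2>RN\}\gg1/N$. The columns are independent, so $\max_ih_i\ge R/(R+2)$ with probability tending to one. Thus $\mu_0$ tends to its largest possible value $1/\rho$, and not to $1$.

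Other notions of coherence have been used for distance problems. The guarantees in \cite{TL,SCT} are stated for the Gram matrix of the nodes, and \cite{KT} treats the coherence of the Cayley--Menger variety. Cai and Jiang \cite{CJ} found a logarithmic transition, like the one in Theorem \ref{thm:limit}, for the largest correlation between columns of a random matrix. These quantities differ from $\mu_0$ and $\mu_1$ of $\Delta$.

\section{Conclusion}

For nodes with i.i.d.\ atomless coordinates and a finite fourth moment, the coherence $\mu_0$ of the EDM is asymptotic to $\max_iK(p_i)/(d+2)$ in every dimension $d\le N-2$. For bounded coordinates, the approximation holds at a rate independent of $d$, and both $\mu_0$ and $\mu_1$ have explicit asymptotics. In that case $\mu_0$ stays bounded, and it tends to the ideal value $1$ exactly when $d/\log N\to\infty$.

\end{document}
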